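\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\stir}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\title{Moments of Arbitrary Order of the Compression Ratio\\
of a Variable-to-Variable Code:\\
Exact Formulas and Uniform Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $R_n$ be the number of bits per source symbol that a variable-to-variable
(V2V) length code with a finite dictionary spends on its first $n$ phrases.
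For a discrete memoryless source (DMS) and a positive integer $k$, Merhav
recently expressed $\E\{R_n^k\}$ as the integral of a sum over set partitions.
We prove that, for a DMS and every complex order $s$,
$\E\{R_n^s\}=n\int_0^\infty e^{-nu}B_s(u)\dif u$, where $B_s$ is a
single-phrase kernel that does not depend on $n$. This yields every coefficient
of the $1/n$ expansion of every moment in closed form, with an error bound that
does not depend on the source probabilities. It also yields an integral-free
series that converges to the moment for every $n\ge1$. We then let the order
vary freely with $n$. For a given DMS and code, two explicit formulas together
give $\E\{R_n^s\}$ with relative error $O((\ln n)^4/n)$, uniformly over all
real $s$.

For sources with memory, the exact formula holds with a kernel that depends on
$n$. For finite-state (hidden Markov) sources with a primitive phrase-boundary
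chain and any initial distribution, we obtain the complete $1/n$ expansion of
every moment, and a relative error $O(1/n)$ uniformly over real orders
$|s|=O(n)$.
\end{abstract}

\section{Introduction}

\subsection{Objectives and motivation}

Both the input blocks and the output blocks of a variable-to-variable (V2V)
length code have random lengths. If the first $n$ phrases contain $\Sigma_n$
source symbols and are encoded into $\Lambda_n$ bits, the compression ratio
achieved is $R_n=\Lambda_n/\Sigma_n$. Its limit $\rho$ is easy to compute, but
its statistics at finite $n$ are those of a quotient of two dependent sums.

These statistics were studied by Merhav \cite{merhav}. Let $L$ and $\ell$ be the
lengths of a random phrase and of its codeword, and let
$\mu_j(t)=\E\{\ell^je^{-tL}\}$. His main result \cite[Theorem 3.2]{merhav} is
that, for a discrete memoryless source (DMS) and $k=1,2,\dots$,
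\begin{equation}
\label{eq:old}
\E\{R_n^k\}=\frac1{(k-1)!}\int_0^\infty t^{k-1}\sum_{\pi}
\frac{n!}{(n-|\pi|)!}[\mu_0(t)]^{n-|\pi|}\prod_{b\in\pi}\mu_{|b|}(t)\dif t,
\end{equation}
where $\pi$ runs over the set partitions of $\{1,\dots,k\}$. From it he obtains
the $1/n$ terms of the mean and the variance. For Markov sources with a
stationary start, he obtains the mean and its $1/n$ term.

Formula \eqref{eq:old} needs a positive integer order and independent phrases.
It also leaves the dependence on $n$ and $k$ inside a sum whose size grows
faster than exponentially in $k$. We address these points as follows.
\begin{enumerate}
\item For a DMS, one formula gives the moments of all complex orders, and $n$
enters it only through the weight $ne^{-nu}$ (Theorem~\ref{thm:main}). For
integer orders, one Taylor coefficient replaces the sum over partitions.
\item For a DMS, every moment is the sum of an explicit convergent series. Its
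complete $1/n$ expansion is found in closed form, with a remainder bound whose
factorial growth cannot be avoided (Theorem~\ref{thm:series}).
\item For a DMS, $\E\{R_n^s\}$ is determined up to a factor
$1+O((\ln n)^4/n)$, simultaneously for all real $s$
(Theorem~\ref{thm:uniform} and Corollary~\ref{cor:uniform}).
\item The exact formula holds for every source if the kernel may depend on $n$.
The $1/n$ expansion, and the uniform evaluation for $|s|=O(n)$, hold for hidden
Markov sources under the primitivity assumption of \cite{merhav}, without
stationarity (Theorem~\ref{thm:markov}).
\end{enumerate}
As in \cite{merhav}, the code is given and its dictionary is finite.

\subsection{Related work}

The closest work is \cite{merhav}, which also surveys the coding literature.
The other relevant results belong to probability and statistics.

\paragraph{Moments of ratios.}
Writing a negative power of the denominator as a Laplace transform is a
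classical device \cite{sawa,cressie}. It is applied to self-normalized sums in
\cite{fjt,zou}, and partition formulas for the moments of randomly weighted
averages are reviewed in \cite{pitman}. Fractional moments can be recovered from
a moment generating function (MGF) by a further integration
\cite{borkent,merhav-sason}, and Meng \cite{meng} discusses this for ratios.
Hence the mere existence of a double integral for a non-integer moment of $R_n$
is known. Theorem~\ref{thm:main} contributes a kernel that is free of $n$, has
one expression for all orders, and is holomorphic in a strip that depends only
on the maximal lengths.

\paragraph{Expansions in the sample size.}
Taylor expansions of the moments of ratio estimators are standard; see, e.g.,
\cite{david}. For inverse moments of binomial variables, expansions of all
orders, including factorial ones, appear in \cite{stephan,marciniak,rempala}.
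The conversion of a Laplace integral into an inverse factorial series goes back
to Watson and N\"orlund \cite{watson,norlund}. We use their method and
Lagrange's inversion theorem; the kernel is what makes them applicable here.

\paragraph{Orders that grow with $n$.}
For fixed $\beta$, $\E\{R_n^{\beta n}\}$ has the form $\E\{e^{nf(\bar X_n)}\}$,
where $\bar X_n$ is a sample mean. Sharp asymptotics of such expectations are
known \cite{martinlof,bolthausen,liang,albeverio}. We borrow the change of
measure used in that literature, and the saddle-point tilting of Daniels
\cite{daniels}. Those results keep $f$ fixed, and their form depends on the
number and degeneracy of the maximizers of a variational problem.
Section~\ref{sec:uniform} needs no condition on the maximizers and allows
$\beta\to\infty$ at any speed.

\section{System model and background}

\subsection{Source model and notation}

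The source output is parsed into phrases $Y_1,Y_2,\dots$ from a finite,
complete, prefix-free dictionary $\mathcal D$. Phrase $y$ has $L(y)$ symbols and
a codeword of $\ell(y)$ bits. We fix $K\ge2$ such that all these lengths lie in
$[1,K]$. Put $\Lambda_n=\sum_{j\le n}\ell(Y_j)$, $\Sigma_n=\sum_{j\le n}L(Y_j)$
and
\[
\Phi_n(\theta,t)=\E\{e^{\theta\Lambda_n-t\Sigma_n}\}.
\]
For real $(\theta,t)$, the symbols $\E_{\theta,t}$ and $\Var_{\theta,t}$ refer
to the law tilted by $e^{\theta\Lambda_n-t\Sigma_n}/\Phi_n(\theta,t)$.

For a DMS the phrases are i.i.d., with a law $Q$ from which we delete the
phrases of probability zero. Then
\[
\Phi_n=\phi^n,\qquad \phi(\theta,t)=\E\{e^{\theta\ell-tL}\},
\]
and we write $\bar L=\E\{L\}$, $\bar\ell=\E\{\ell\}$ and
$\rho=\bar\ell/\bar L$.

No proof below uses the Kraft inequality, so the roles of $L$ and $\ell$ may be
interchanged; this replaces $R_n$ by $1/R_n$. We write $[\theta^j]f$ for the
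coefficient of $\theta^j$ in the Taylor series of $f$ at $0$, and $f_\theta$ for
$\partial f/\partial\theta$. The positive constants $C,c$ may change from line
to line, but never depend on $n$.

\subsection{Level curves of the moment generating function}

For real $\theta$ and $u$, let $\tau(\theta,u)$ and $\zeta(u)$ be the real
solutions of
\begin{equation}
\label{eq:tau}
\phi(\theta,\tau(\theta,u))=e^{-u},\qquad \phi(-\zeta(u),0)=e^{-u}.
\end{equation}
They exist and are unique by monotonicity. Thus $t=\tau(\theta,u)$ is a level
curve of $\phi$, which meets the axis $t=0$ at $\theta=-\zeta(u)$. The next
lemma is proved in Appendix~A.

\begin{lemma}[Continuation of the level curves]
\label{lem:tube}
Let $(\ell,L)$ be any random pair with finitely many values in $[1,K]^2$, and
let $\delta=1/(60K^2)$. Then $\tau$ and $\zeta$ extend holomorphically to
$|\im\theta|<\delta$, $|\im u|<\delta$, where they satisfy
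\[
\re\tau_\theta\ge\frac1{2K},\qquad|\tau_\theta|\le2K,\qquad
|\zeta(u)|\le2|u|,\qquad|\im\zeta(u)|\le2|\im u|.
\]
\end{lemma}

\subsection{Notation summary}

\begin{center}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$K$ & bound on phrase and codeword lengths & \S2.1\\
$\phi$, $\Phi_n$ & joint MGF of one phrase, of $n$ phrases & \S2.1\\
$\tau$, $\zeta$, $\delta$ & level curve, its intercept, strip half-width & \S2.2\\
$B_s$ & kernel of order $s$ & \S3.2\\
$a_j(s)$ & coefficient of $n^{-j}$ in $\E\{R_n^s\}$ & \S3.3\\
$\beta$, $J_n$, $\Psi$ & $s/n$, approximating integral, moment exponent & \S4.1\\
$\lambda$, $A$ & Perron eigenvalue and its amplitude & \S5.1\\
\bottomrule
\end{tabular}
\end{center}

\section{Exact moments for memoryless sources}
\label{sec:exact}

Throughout this section the source is a DMS. We begin with the mean, which
suggests the form of the general result. We then prove that result, derive the
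series that follow from it, and check them on an example.

\subsection{The first moment}

For $k=1$, \eqref{eq:old} reads $\E\{R_n\}=n\int_0^\infty\mu_1\mu_0^{n-1}\dif t$.
Substitute $\mu_0(t)=e^{-u}$, that is, $t=\tau(0,u)$. Differentiating
\eqref{eq:tau} gives $\tau_\theta(0,u)=-\mu_1(t)/\mu_0'(t)$, and so
\[
\E\{R_n\}=n\int_0^\infty e^{-nu}\,\tau_\theta(0,u)\dif u .
\]
The mean is thus an average of the slopes of the level curves, with an
exponentially distributed level. For $k\ge2$, the same substitution leaves a
polynomial in $n$ inside the integral. We show next that a formula of this
shape nevertheless holds for every order.

\subsection{Extension to arbitrary orders}

Let $|\im u|<\delta/8$, so that $|\im\zeta(u)|<\delta/4$. The identity
$\tau(-\zeta(u),u)=0$ extends from real to such $u$. Therefore, for
$|\im\theta|<\delta$,
\begin{equation}
\label{eq:factor}
\frac{\tau(\theta,u)}\theta=\Bigl(1+\frac{\zeta(u)}\theta\Bigr)q(\theta,u),
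\qquad
q(\theta,u)=\int_0^1\tau_\theta\bigl(x\theta-(1-x)\zeta(u),u\bigr)\dif x .
\end{equation}
By Lemma~\ref{lem:tube}, $\re q\ge1/(2K)$ and $|q|\le2K$. The first factor
avoids $(-\infty,0]$ when $\theta$ is off the segment $[-\zeta(u),0]$. For such
$\theta$ and $s\in\mathbb C$, we define $(\tau/\theta)^s$ as the product of the
principal powers of the two factors. The \emph{kernel} is
\begin{equation}
\label{eq:kernel}
B_s(u)=\frac1{2\pi\ii}\oint\Bigl(\frac{\tau(\theta,u)}\theta\Bigr)^s
\frac{\dif\theta}\theta ,
\end{equation}
where the contour encircles the segment once, counterclockwise, within
$|\im\theta|<\delta$. The contour can be kept fixed under small changes of $u$,
so $B_s(u)$ is holomorphic in $(s,u)$.

To bound it, use the contour at distance $\delta/2$ from the segment. Its length
is at most $4|u|+\pi\delta$. On it, $|\theta|$ and $|\theta+\zeta|$ are at least
$\delta/2$, so $|1+\zeta/\theta|^{\pm1}\le1+4|u|/\delta$. Hence
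\begin{equation}
\label{eq:bound}
|B_s(u)|\le\bigl(2Ke^{3\pi/2}\bigr)^{|s|}\Bigl(1+\frac{4|u|}\delta\Bigr)^{|s|+1},
\qquad|\im u|<\delta/8 .
\end{equation}

\begin{theorem}[Moments of all orders]
\label{thm:main}
For a DMS, every $n\ge1$ and every $s\in\mathbb C$,
\begin{equation}
\label{eq:main}
\E\{R_n^s\}=n\int_0^\infty e^{-nu}B_s(u)\dif u .
\end{equation}
For a positive integer $k$, the kernel is
$B_k(u)=[\theta^k]\,\tau(\theta,u)^k$.
\end{theorem}

\begin{proof}
The left-hand side of \eqref{eq:main} is entire in $s$, and by \eqref{eq:bound}
so is the right-hand side. It therefore suffices to treat $s=-\alpha$ with
$0<\alpha<1$.

Fix $u>0$, so that $\zeta=\zeta(u)>0$. The integrand of \eqref{eq:kernel} is
$O(|\theta|^{\alpha-1})$ near $0$ and $O(|\theta+\zeta|^{-\alpha})$ near
$-\zeta$, so the contour may be collapsed onto the segment. At $\theta=-v$,
$0<v<\zeta$, we have $\tau>0$. The argument of $1+\zeta/\theta$ is $\pi$ on the
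lower side, which is traversed from left to right, and $-\pi$ on the upper side.
Consequently,
\begin{equation}
\label{eq:cut}
B_{-\alpha}(u)=\frac{\sin\pi\alpha}\pi\int_0^{\zeta(u)}
v^{\alpha-1}\,\tau(-v,u)^{-\alpha}\dif v .
\end{equation}

Insert \eqref{eq:cut} into the right-hand side of \eqref{eq:main}. The integrand
is positive, so we may integrate over $u$ first. For fixed $v>0$, the map
$u\mapsto t=\tau(-v,u)$ is an increasing bijection from $\{u:\zeta(u)>v\}$ onto
$(0,\infty)$. Under it, $e^{-nu}=\phi(-v,t)^n=\E\{e^{-v\Lambda_n-t\Sigma_n}\}$,
and hence
\[
ne^{-nu}\dif u=\E\{\Sigma_ne^{-v\Lambda_n-t\Sigma_n}\}\dif t .
\]
The right-hand side of \eqref{eq:main} thus equals
\[
\frac{\sin\pi\alpha}\pi\,\E\Bigl\{\Sigma_n
\int_0^\infty v^{\alpha-1}e^{-v\Lambda_n}\dif v
\int_0^\infty t^{-\alpha}e^{-t\Sigma_n}\dif t\Bigr\}
=\frac{\sin\pi\alpha}\pi\,\Gamma(\alpha)\Gamma(1-\alpha)\,
\E\{\Lambda_n^{-\alpha}\Sigma_n^{\alpha}\},
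\]
which is $\E\{R_n^{-\alpha}\}$ by Euler's reflection formula.

For $s=k$, the integrand of \eqref{eq:kernel} is $\tau^k/\theta^{k+1}$, and the
last assertion follows from the residue theorem.
\end{proof}

The proof applies to any pair $(\ell,L)$ allowed in Lemma~\ref{lem:tube},
integer-valued or not; this will be used in Section~\ref{sec:markov}. The first
two kernels follow by differentiating \eqref{eq:tau} twice. With $t=\tau(0,u)$
and $\rho_t=\E_{0,t}\{\ell\}/\E_{0,t}\{L\}$,
\begin{equation}
\label{eq:B12}
B_1(u)=\rho_t,\qquad
B_2(u)=\rho_t^2+t\,\frac{\Var_{0,t}\{\ell-\rho_tL\}}{\E_{0,t}\{L\}} .
\end{equation}

\subsection{Series representations}

Let $\kappa_r(x)$ be the $r$-th cumulant of $\ell-xL$, which is a polynomial in
$x$. Put
\begin{equation}
\label{eq:F}
F(\theta,x)=\frac{\ln\phi(\theta,x\theta)}\theta-\bar L(\rho-x)
=\sum_{r\ge2}\kappa_r(x)\frac{\theta^{r-1}}{r!}.
\end{equation}
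Define $a_0(s)=\rho^s$ and, for $j\ge1$,
\begin{equation}
\label{eq:aj}
a_j(s)=\sum_{m=1}^j\frac1{m!\,\bar L^{j+m}}\,
\frac{\partial^{j+m-1}}{\partial x^{j+m-1}}
\Bigl\{sx^{s-1}[\theta^j]F(\theta,x)^m\Bigr\}_{x=\rho}.
\end{equation}
This is a finite expression in $\kappa_2,\dots,\kappa_{j+1}$. With all
derivatives taken at $x=\rho$,
\begin{equation}
\label{eq:a12}
a_1(s)=\frac{(sx^{s-1}\kappa_2)'}{2\bar L^2},\qquad
a_2(s)=\frac{(sx^{s-1}\kappa_3)''}{6\bar L^3}
+\frac{(sx^{s-1}\kappa_2^2)'''}{8\bar L^4}.
\end{equation}
The bias and variance constants of \cite[Propositions 3.1 and 3.2]{merhav} are
$a_1(1)$ and $a_1(2)-2\rho a_1(1)=\kappa_2(\rho)/\bar L^2$. Below, $\stir jm$
denotes the unsigned Stirling number of the first kind.

\begin{theorem}[Convergent and asymptotic series]
\label{thm:series}
Consider a DMS, and let $s\in\mathbb C$ and $h=1/(960K^2)$.
\begin{enumerate}
\item[(a)] For every $n\ge1$, with absolute convergence,
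\begin{equation}
\label{eq:factorial}
\E\{R_n^s\}=\rho^s+\sum_{j=1}^\infty
\frac{\sum_{m=1}^j\stir jm h^ma_m(s)}{(nh+1)(nh+2)\cdots(nh+j)} .
\end{equation}
\item[(b)] There is a constant $C$, depending only on $K$ and $s$, such that for
all $n,N\ge1$,
\[
\Bigl|\E\{R_n^s\}-\sum_{j<N}\frac{a_j(s)}{n^j}\Bigr|
\le C\,N!\Bigl(\frac{2400K^2}n\Bigr)^N .
\]
\item[(c)] If $\E\{\ell\mid L\}=\rho L$, then $\E\{R_n\}=\rho$ for all $n$.
Otherwise $\limsup_j|a_j(1)/j!|^{1/j}>0$, so that $\sum_ja_j(1)n^{-j}$ diverges
for every $n$.
\end{enumerate}
\end{theorem}

Part (c) shows that the factor $N!$ in (b) is needed, and that a power series in
$1/n$ cannot replace \eqref{eq:factorial}.

\begin{proof}
We first show that $a_j(s)=B_s^{(j)}(0)$. Since $\tau(0,0)=0$, the function
$G(\theta,z)=\tau(\theta,\theta z)/\theta$ is holomorphic near the origin, and
$G(0,0)=\rho$. For small $\varepsilon$ and $|u|\le\varepsilon^2$, we may use the
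contour $|\theta|=\varepsilon$ in \eqref{eq:kernel}. On it, $(\tau/\theta)^s$ is
the principal power $G(\theta,u/\theta)^s$. Termwise integration gives
\begin{equation}
\label{eq:diag}
B_s(u)=\sum_{j\ge0}u^j\,[\theta^jz^j]\,G(\theta,z)^s .
\end{equation}
By \eqref{eq:tau} and \eqref{eq:F}, $G=\rho+[z+F(\theta,G)]/\bar L$. Since
$F(0,x)=0$, we have $|z+F(\theta,x)|/\bar L\le\rho/4$ on $|x-\rho|\le\rho/2$ for
small $(\theta,z)$. Lagrange's theorem \cite[\S7.32]{ww} then gives the
uniformly convergent series
\begin{equation}
\label{eq:lagrange}
G^s=\rho^s+\sum_{r\ge1}\frac1{r!\,\bar L^r}\,
\frac{\partial^{r-1}}{\partial x^{r-1}}
\Bigl\{sx^{s-1}[z+F(\theta,x)]^r\Bigr\}_{x=\rho}.
\end{equation}
Put $r=j+m$, extract the coefficient of $\theta^jz^j$ and multiply by $j!$. The
result is \eqref{eq:aj}.

Next, \eqref{eq:bound} and Cauchy's estimate on discs of radius $\delta/40$ give
\begin{equation}
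\label{eq:deriv}
|B_s^{(N)}(u)|\le C\,N!\,(40/\delta)^N(1+|u|)^{|s|+1},
\qquad|\im u|<\delta/10,
\end{equation}
where $C$ depends only on $K$ and $s$.

\emph{Part (b).} Integrate \eqref{eq:main} by parts $N$ times. The boundary
terms sum to $\sum_{j<N}a_j(s)n^{-j}$, and the remainder is
$n^{-N}\int_0^\infty ne^{-nu}B_s^{(N)}(u)\dif u$. Now apply \eqref{eq:deriv},
noting that $40/\delta=2400K^2$.

\emph{Part (a).} We have $h=\delta/16$. For $|w|<1$, the point $u=-h\ln(1-w)$
satisfies $|\im u|<\pi h/2<\delta/10$. Hence
$f(w)=B_s(-h\ln(1-w))=\sum_jb_jw^j$ is holomorphic in the unit disc. The
identity $[-\ln(1-w)]^m/m!=\sum_j\stir jmw^j/j!$ gives
$j!\,b_j=\sum_m\stir jmh^ma_m(s)$.

On the circle $|w|=1-1/j$, $j\ge2$, \eqref{eq:deriv} gives
$|f'(w)|\le C(\ln j)^{|s|+1}/|1-w|$. The mean of $1/|1-w|$ on this circle is
$O(\ln j)$, so Cauchy's formula yields $|b_j|\le C(\ln j)^{|s|+2}/j$. By the Beta
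integral,
\[
n\int_0^\infty e^{-nu}(1-e^{-u/h})^j\dif u
=\frac{j!}{(nh+1)\cdots(nh+j)}=O(j^{-nh})\qquad(j\to\infty).
\]
The series $B_s(u)=\sum_jb_j(1-e^{-u/h})^j$ may therefore be integrated term by
term in \eqref{eq:main}, which proves \eqref{eq:factorial}.

\emph{Part (c).} Let $p(v)=\E\{v^L\}$ and $r(v)=\E\{\ell v^L\}/\E\{Lv^L\}$. By
\eqref{eq:B12}, $B_1(u)=r(v)$ whenever $v>0$ and $p(v)=e^{-u}$. Comparing
coefficients shows that $r$ is constant if and only if
$\E\{\ell\mid L\}=\rho L$. In that case $B_1\equiv\rho$, which proves the first
claim.

Suppose now that the upper limit is zero, so that $B_1$ is entire. We must show
that $B_1$ is constant. Any two rational functions are algebraically dependent,
so $P(p,r)\equiv0$ for some nonzero polynomial $P$. Thus $P(e^{-u},B_1(u))=0$
for real $u$, and hence for all $u$. All translates $B_1(u+2\pi\ii m)$,
$m\in\mathbb Z$, are then roots of one nonzero polynomial over the field of
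meromorphic functions. Two of them coincide, so $B_1$ has a period $2\pi\ii d$
with $d$ a positive integer.

It follows that $B_1(u)=g(e^{-u/d})$, where $g$ is holomorphic on
$\mathbb C\setminus\{0\}$ and $P(z^d,g(z))=0$. This equation allows at most
polynomial growth of $g$ at $0$ and $\infty$, so $g$ is a Laurent polynomial. It
takes values in $[1/K,K]$ on the positive axis, and is therefore constant.
\end{proof}

\subsection{Validation}

Consider the example of \cite[Section 3.3]{merhav}: $P(0)=0.8$, dictionary
$\{00,01,1\}$ and codeword lengths $(1,2,2)$. In the notation of the last proof,
$p(v)=0.8v^2+0.2v$ and $r(v)=0.6+0.28/(1.6v+0.2)$. Eliminating $v$ gives
\[
B_1(u)=\frac35+\frac7{5\sqrt{1+80e^{-u}}} .
\]
For $n=1$, \eqref{eq:main} gives $0.88$, which agrees with the direct value
$0.64\cdot\frac12+0.16\cdot1+0.2\cdot2$. Further, $B_1'(0)=56/729\approx0.076818$
is the bias constant reported in \cite{merhav}, and
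$B_1''(0)=728/19683\approx0.036986$ agrees with \eqref{eq:a12}.

The value of $h$ in Theorem~\ref{thm:series} works for every DMS, but it is
conservative and makes the convergence slow for small $n$. Here the binomial
series shows that $h=1$ may be used, and we get
\[
\E\{R_n\}=\frac35+\frac7{45}\sum_{j=0}^\infty
\frac{\frac12\cdot\frac32\cdots(j-\frac12)}{(n+1)(n+2)\cdots(n+j)}
\Bigl(\frac{80}{81}\Bigr)^j .
\]
At $n=50$, three terms give $0.7571$, the value found in \cite{merhav} by
quadrature.

\section{Asymptotic approximation, uniformly in the order}
\label{sec:uniform}

The constant in Theorem~\ref{thm:series}(b) depends on $s$. Moments of high
order, which measure the risk of poor compression, need a separate argument. We
treat $s>0$ and write $\beta=s/n$. Negative orders follow by interchanging $L$
and $\ell$.

\subsection{Two approximations}

For $t>0$, let $\theta_t$ be the positive solution of
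$\theta\,\E_{\theta,t}\{\Lambda_n\}=s$. The tilted mean lies in $[n,nK]$ and is
nondecreasing in $\theta$, so $\theta_t$ is unique and
$\beta/K\le\theta_t\le\beta$. Define
\[
\sigma_t^2=\frac{n\Var_{\theta_t,t}\{\Lambda_n\}}{(\E_{\theta_t,t}\{\Lambda_n\})^2},
\qquad
\omega(t)=\frac{t^{s-1}}{\Gamma(s)}\Bigl(\frac s{e\theta_t}\Bigr)^s\Phi_n(\theta_t,t),
\]
and
\begin{equation}
\label{eq:J}
J_n(s)=\int_0^\infty\frac{\omega(t)\dif t}{\sqrt{1+\beta\sigma_t^2}} .
\end{equation}
These definitions make sense for any source. The integral is finite, because
$s/\theta_t\le nK$ and $\Phi_n(\theta_t,t)\le e^{sK-nt}$ imply
\begin{equation}
\label{eq:omega}
\omega(t)\le(Ke^K)^s\,\frac{n^st^{s-1}e^{-nt}}{\Gamma(s)} .
\end{equation}
For a DMS, only single-phrase quantities occur: $\Phi_n=\phi^n$,
$\theta_t\E_{\theta_t,t}\{\ell\}=\beta$, and $\sigma_t$ is the coefficient of
variation of $\ell$ under the tilted law. For a DMS we also define
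\begin{equation}
\label{eq:Psi}
\Psi(\beta)=\max_{Q'}\Bigl\{\beta\ln\frac{\E_{Q'}\{\ell\}}{\E_{Q'}\{L\}}
-D(Q'\|Q)\Bigr\},
\end{equation}
where $Q'$ runs over the distributions on the support of $Q$, and $D$ is the
relative entropy in nats.

\begin{theorem}[Moments of growing order]
\label{thm:uniform}
Consider a DMS.
\begin{enumerate}
\item[(a)] There is a constant $C$, depending only on $K$, such that for all
$n\ge1$ and $s>0$,
\[
\Bigl|\frac{\E\{R_n^s\}}{J_n(s)}-1\Bigr|\le\frac{C(1+\beta)^4}n .
\]
\item[(b)] There are constants $\beta_0,C,c>0$, depending on the source and the
code, such that for all $n\ge1$ and $s\ge\beta_0n$,
\[
\bigl|\E\{R_n^s\}\,e^{-n\Psi(\beta)}-1\bigr|\le Ce^{-c\beta}.
\]
\end{enumerate}
\end{theorem}

Switching from (a) to (b) at $\beta=c^{-1}\ln n$ gives the following.

\begin{corollary}
\label{cor:uniform}
For a DMS, with $c$ as in part (b), let $\widehat J_n(s)=J_n(s)$ if
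$s\le c^{-1}n\ln n$, and $\widehat J_n(s)=e^{n\Psi(s/n)}$ otherwise. Then, as
$n\to\infty$,
\[
\sup_{s>0}\Bigl|\frac{\E\{R_n^s\}}{\widehat J_n(s)}-1\Bigr|
=O\Bigl(\frac{(\ln n)^4}n\Bigr).
\]
The same holds for $\E\{R_n^{-s}\}$, with $L$ and $\ell$ interchanged in the
definition of $\widehat J_n$.
\end{corollary}

\subsection{Orders of moderate size}

The idea is to treat the denominator exactly and to make a Gaussian
approximation only in the numerator, where the saddle point is always unique.
Let $\eta(x)=\ln(1+x)-x$. The estimate we need is proved in Appendix~B.

\begin{lemma}[Gaussian factor]
\label{lem:gauss}
Let $W$ have mean zero and variance $\sigma^2\le C_0$, with
$1+W/\sqrt n\in[1/K,K]$. Suppose that for some real $\gamma$ with
$|\gamma|\le C_0$, and all real $|v|\le\sqrt n/C_0$,
\[
\E\{e^{\ii vW}\}=\exp\Bigl\{-\frac{\sigma^2v^2}2-\frac{\ii\gamma v^3}{\sqrt n}
+\epsilon(v)\Bigr\},\qquad|\epsilon(v)|\le\frac{C_0v^4}n .
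\]
Then, with $C$ depending only on $C_0$ and $K$, for every $\beta>0$,
\[
\Bigl|\sqrt{1+\beta\sigma^2}\;\E\{e^{n\beta\eta(W/\sqrt n)}\}-1\Bigr|
\le\frac{C(1+\beta)^4}n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(a)]
For each $t>0$, let $W=\sqrt n\,(\theta_t\Lambda_n/s-1)$. Then
\[
\Sigma_n^{-s}=\int_0^\infty\frac{t^{s-1}e^{-t\Sigma_n}}{\Gamma(s)}\dif t,
\qquad
\Lambda_n^s=\Bigl(\frac s{e\theta_t}\Bigr)^se^{\theta_t\Lambda_n}
e^{s\eta(W/\sqrt n)} .
\]
Hence, for any source,
\begin{equation}
\label{eq:tilt}
\E\{R_n^s\}=\int_0^\infty\omega(t)\,
\E_{\theta_t,t}\{e^{n\beta\eta(W/\sqrt n)}\}\dif t .
\end{equation}
Under the tilted law, $W$ has mean zero and variance $\sigma_t^2$, and
$1+W/\sqrt n\in[1/K,K]$.

For a DMS, $\sqrt nW$ is a sum of $n$ i.i.d.\ centered variables bounded by $K$.
The characteristic function of one summand is within $e^{1/2}-1<1$ of $1$ on the
complex disc of radius $1/(2K)$, so its logarithm is holomorphic and bounded
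there. By Cauchy's estimates, Lemma~\ref{lem:gauss} applies with $C_0$ depending
only on $K$. The integrands of \eqref{eq:tilt} and \eqref{eq:J} therefore agree,
at every $t$, up to the claimed relative error.
\end{proof}

\subsection{Orders much larger than $n$}

As $\beta\to\infty$, the two tilting parameters diverge. The proof rests on the
fact that their effects cancel on the phrases that matter.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(b)]
Let $Q_*$ attain the maximum in \eqref{eq:Psi}. Denote its expectation, mean
lengths and rate by $\E_*$, $\bar\ell_*$, $\bar L_*$ and $\rho_*$. Let
$Q_{\min}=\min_yQ(y)$ and $D_*=D(Q_*\|Q)\in[0,-\ln Q_{\min}]$. Since $-x\ln x$ has
infinite slope at $0$, $Q_*$ is strictly positive. The stationarity conditions
give
\begin{equation}
\label{eq:Z}
Q_*(y)=Q(y)e^{Z(y)+D_*},\qquad
Z(y)=\beta\Bigl(\frac{\ell(y)}{\bar\ell_*}-\frac{L(y)}{\bar L_*}\Bigr)
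=\frac{\beta L(y)}{\bar\ell_*}\Bigl(\frac{\ell(y)}{L(y)}-\rho_*\Bigr).
\end{equation}
The constant in the exponent is $D_*$ because $\E_*\{Z\}=0$.

\emph{The variable $Z$ is small.} Call $y$ \emph{extremal} if $\ell(y)/L(y)$
equals its maximum $r_{\max}$. Choosing for $Q'$ a point mass at such a phrase
shows that $r_{\max}Q_{\min}^{1/\beta}\le\rho_*\le r_{\max}$. For large $\beta$,
every non-extremal phrase therefore satisfies
\[
-K\beta\le Z(y)\le-c\beta,\qquad Q_*(y)\le e^{Z(y)}/Q_{\min}.
\]
Every extremal phrase has $Z(y)\ge0$, and so $Q_*(y)\ge Q_{\min}$. The relation
$\E_*\{Z\}=0$ then forces $Z(y)\le Ce^{-c\beta}$ for these phrases. Thus, for each
fixed $m\ge1$ and compact interval $I\subset(-1,\infty)$,
\begin{equation}
\label{eq:small}
\sup_{b\in I}\E_*\{|Z|^me^{bZ}\}\le Ce^{-c\beta}
\qquad\text{for all large }\beta .
\end{equation}

\emph{Change of measure.} Let $U=\Lambda_n/(n\bar\ell_*)-1$,
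$V=\Sigma_n/(n\bar L_*)-1$ and $S=\sum_{j\le n}Z(Y_j)=s(U-V)$. Then
\[
s\ln\frac{R_n}{\rho_*}=s\ln\frac{1+U}{1+V}=(1+g)S,\qquad
1+g=\int_0^1\frac{\dif x}{1+V+x(U-V)} .
\]
By \eqref{eq:Z}, the likelihood ratio of $Q^n$ to $Q_*^n$ is $e^{-S-nD_*}$. Hence
\begin{equation}
\label{eq:com}
\E\{R_n^s\}=e^{n\Psi(\beta)}\,\E_*\{e^{gS}\}.
\end{equation}
Since $1+U$ and $1+V$ lie in $[1/K,K]$, we have $g\in I_0=[1/K-1,K-1]$ and
$|g|\le K\max\{|U|,|V|\}$. Hoeffding's inequality gives
\begin{equation}
\label{eq:hoeff}
Q_*^n\{\sqrt n\,|g|\ge x\}\le4e^{-2x^2/K^4},\qquad x\ge0.
\end{equation}

\emph{A uniform moment bound.} Fix $p>1$ with $p^2(1-1/K)<1$, and let $p'$ be
the conjugate exponent. By Taylor's formula, $\E_*\{Z\}=0$ and \eqref{eq:small},
\[
\E_*\{e^{bS}\}\le e^{n\varepsilon b^2}\quad\text{for }b\in p^2I_0,
\qquad\text{where }\varepsilon\le Ce^{-c\beta}.
\]
On the event $\{j\le\sqrt n|g|<j+1\}$ we have $e^{pgS}\le e^{pbS}+e^{pb'S}$,
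where $b$ and $b'$ are the endpoints of the interval
$\{x\in I_0:|x|\le(j+1)/\sqrt n\}$. H\"older's inequality on each such event
yields
\[
\E_*\{e^{pgS}\}\le2\sum_{j\ge0}\bigl(4e^{-2j^2/K^4}\bigr)^{1/p'}
e^{p^3\varepsilon(j+1)^2}.
\]
For a large enough $\beta_0$, this is bounded uniformly in $n$ and
$\beta\ge\beta_0$.

\emph{Conclusion.} Since $|e^x-1|\le|x|(1+e^x)$, we have, with norms taken under
$Q_*^n$,
\[
\E_*|e^{gS}-1|\le\|\sqrt n\,g\|_{2p'}\,\|S/\sqrt n\|_{2p'}\,
\bigl(1+\|e^{gS}\|_p\bigr).
\]
The first factor is bounded by \eqref{eq:hoeff}, and the last was just bounded.
For sums of i.i.d.\ centered variables and $m\ge2$, the Marcinkiewicz--Zygmund
inequality gives $\|S\|_m\le C_m\sqrt n\,\|Z\|_m$. The middle factor is thus at
most $Ce^{-c\beta}$, by \eqref{eq:small}. The claim follows from \eqref{eq:com}.
\end{proof}

\begin{example}[A phase transition]
\upshape
The maximizer in \eqref{eq:Psi} need not be unique, which is the reason for
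keeping an integral in \eqref{eq:J}. Take the dictionary $\{00,01,1\}$ with
$\ell\equiv2$, and let $P(0)=p$ satisfy $b=\ln\frac p{1-p}>6$. Then $\Psi(\beta)$
is the maximum over $x\in[0,1]$ of $\beta\ln\frac2{1+x}-d(x\|p)$, where $d$ is
the binary relative entropy. The point $x=\frac12$ is stationary only for
$\beta=3b/2$. The second derivative there is $2b/3-4>0$, so $\frac12$ is never a
maximizer.

The set of $\beta\ge0$ with a maximizer in $[\frac12,1]$ is closed and contains
$0$. The set with a maximizer in $[0,\frac12]$ is closed and contains all large
$\beta$. They cover $[0,\infty)$, so they intersect. At a common point there are
two maximizers, and $\Psi$ has a corner. Theorem~\ref{thm:uniform}(a) holds
uniformly across it.
\end{example}

\section{Extension to finite-state sources}
\label{sec:markov}

We now drop the independence of the phrases. We describe the model, state the
counterparts of the preceding results, and prove them, leaving the longest
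argument to Appendix~C.

\subsection{Source model and matrix-valued generating function}

A finite-state source is given by an initial state distribution $\nu$, a row
vector, and by one matrix $\mathbf P_x$ for each source letter $x$. The $(z,z')$
entry of $\mathbf P_x$ is the probability of emitting $x$ and moving to state
$z'$ from state $z$. This covers Markov sources of any order and hidden Markov
sources. For a phrase $y=x_1\cdots x_L$, let
$\mathbf P_y=\mathbf P_{x_1}\cdots\mathbf P_{x_L}$. The phrases $y_1,\dots,y_n$
have probability $\nu\mathbf P_{y_1}\cdots\mathbf P_{y_n}\mathbf 1$, and so
\[
\Phi_n(\theta,t)=\nu\,\mathbf M(\theta,t)^n\mathbf 1,\qquad
\mathbf M(\theta,t)=\sum_{y\in\mathcal D}e^{\theta\ell(y)-tL(y)}\mathbf P_y .
\]
For Markov sources, this is the matrix used in \cite[Appendix B]{merhav}.

Suppose that the phrase-boundary transition matrix $\mathbf M(0,0)$ is
primitive. Then so is $\mathbf M(\theta,t)$ for all real $(\theta,t)$. By the
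Perron--Frobenius theorem and the analytic perturbation theory of a simple
eigenvalue \cite[Ch.~II]{kato}, every real point has a complex neighborhood on
which, uniformly,
\begin{equation}
\label{eq:perron}
\Phi_n(\theta,t)=A(\theta,t)\,\lambda(\theta,t)^n\,[1+O(e^{-cn})].
\end{equation}
Here $\lambda$ is the Perron eigenvalue and $A=\nu\boldsymbol\Pi\mathbf 1$, where
$\boldsymbol\Pi$ is its eigenprojection. Both are holomorphic, zero-free,
positive at real points, and equal to $1$ at the origin.

Let $\bar\ell=\lambda_\theta(0,0)$ and $\bar L=-\lambda_t(0,0)$. These are the
limits of $\E\{\Lambda_n\}/n$ and $\E\{\Sigma_n\}/n$. Put
$\rho=\bar\ell/\bar L$, and define $F$ by the first equality in \eqref{eq:F},
with $\lambda$ in place of $\phi$. Set $a_0(s)=\rho^s$ and, for $j\ge1$,
\begin{equation}
\label{eq:ajm}
a_j(s)=\sum_{m=0}^j\frac1{m!\,\bar L^{j+m}}\,
\frac{\partial^{j+m-1}}{\partial x^{j+m-1}}
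\Bigl\{sx^{s-1}[\theta^j]\bigl(A(\theta,x\theta)F(\theta,x)^m\bigr)\Bigr\}_{x=\rho}.
\end{equation}

\subsection{The moment formulas}

\begin{theorem}[Sources with memory]
\label{thm:markov}
Let $\tau_n(\theta,u)$ solve $\Phi_n(\theta,\tau_n)=e^{-nu}$. Let $B_{s,n}$ be the
kernel \eqref{eq:kernel} built from $\tau_n$, with $\delta/n$ in place of
$\delta$.
\begin{enumerate}
\item[(a)] For an arbitrary source, every $n\ge1$ and every $s\in\mathbb C$,
\[
\E\{R_n^s\}=n\int_0^\infty e^{-nu}B_{s,n}(u)\dif u .
\]
For a positive integer $k$, $B_{k,n}(u)=[\theta^k]\,\tau_n(\theta,u)^k$.
\end{enumerate}
For a finite-state source with $\mathbf M(0,0)$ primitive and any $\nu$, the
following also hold, with constants that may depend on the source and the code.
\begin{enumerate}
\item[(b)] For each $s\in\mathbb C$ there is $C$ such that, for all $n,N\ge1$,
\[
\Bigl|\E\{R_n^s\}-\sum_{j<N}\frac{a_j(s)}{n^j}\Bigr|\le\frac{C^{N+1}N!}{n^N},
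\]
where $a_j(s)$ is given by \eqref{eq:ajm}.
\item[(c)] For each $\beta_1<\infty$, $\E\{R_n^s\}=J_n(s)[1+O(1/n)]$ as
$n\to\infty$, uniformly in $0<s\le\beta_1n$. The same holds for
$\E\{R_n^{-s}\}$ with $L$ and $\ell$ interchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).} The pair $(\Lambda_n/n,\Sigma_n/n)$ takes finitely many values
in $[1,K]^2$, and its ratio is $R_n$. Its level curve is
$n\tau_n(\theta/n,u/n)$, so its kernel is $B_{s,n}(u/n)$. Apply
Theorem~\ref{thm:main} to a single copy of this pair and rescale $u$. We note for
later use that \eqref{eq:bound} becomes
\begin{equation}
\label{eq:boundn}
|B_{s,n}(u)|\le C(1+nu)^{|s|+1},\qquad u\ge0 .
\end{equation}

\emph{Part (b)} is proved in Appendix~C.

\emph{Part (c).} We compare \eqref{eq:tilt} with \eqref{eq:J}. Both integrands
are at most $\omega(t)$, because $\eta\le0$. By \eqref{eq:omega} and the Chernoff
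bound for the Gamma distribution,
$\int_T^\infty\omega(t)\dif t\le(2Ke^K)^se^{-nT/2}$. Take
$T=2+2\beta_1\ln(2K^2e^K)$. Since $\E\{R_n^s\}\ge K^{-s}$, the range $t>T$
contributes at most $e^{-n}\E\{R_n^s\}$ to either integral.

For $t\le T$, the point $(\theta_t,t)$ lies in the compact set
$[0,\beta_1]\times[0,T]$. By \eqref{eq:perron}, $n^{-1}\ln\Phi_n(\cdot,t)$ is
holomorphic and bounded on a disc of fixed radius around $\theta_t$, uniformly in
$t$, $s$ and large $n$. With $m=\E_{\theta_t,t}\{\Lambda_n\}/n\in[1,K]$,
\[
\E_{\theta_t,t}\{e^{\ii vW}\}=e^{-\ii v\sqrt n}\,
\frac{\Phi_n\bigl(\theta_t+\ii v/(m\sqrt n),\,t\bigr)}{\Phi_n(\theta_t,t)} .
\]
Cauchy's estimates now verify the hypotheses of Lemma~\ref{lem:gauss} with a
fixed $C_0$. The two integrands thus agree on $t\le T$ up to a factor
$1+O(1/n)$.
\end{proof}

For $s=j=1$, \eqref{eq:ajm} gives the bias constant
\[
a_1(1)=\frac{\bar\ell\,\lambda_{tt}+\bar L\,\lambda_{\theta t}}{\bar L^3}
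+\frac{A_\theta+\rho A_t}{\bar L},
\]
with derivatives taken at the origin. The first term is the constant of
\cite[Proposition 5.1]{merhav}. The second accounts for the initial state. It
vanishes when $\nu$ is stationary for $\mathbf M(0,0)$, since then
$\E\{\Lambda_n\}=n\bar\ell$ and $\E\{\Sigma_n\}=n\bar L$.

\section{Conclusion}

For a DMS, the level curves of the single-phrase MGF determine every moment of
the compression ratio through a kernel that does not depend on $n$. This gives
an exact formula for all complex orders, a convergent series, and the whole
$1/n$ expansion. Two further formulas evaluate the moments uniformly over all
real orders.

The exact formula, with an $n$-dependent kernel, holds for every source. The
$1/n$ expansion and the uniform evaluation for $|s|=O(n)$ hold for primitive
finite-state sources. The convergent series and the range $|s|/n\to\infty$ have
been established here only for memoryless sources.

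\section*{Appendix A: Proof of the continuation lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tube}]
Fix real $(\theta_0,u_0)$ and let $t_0=\tau(\theta_0,u_0)$. Let $\E_0$ denote
expectation under the law tilted by $e^{\theta_0\ell-t_0L+u_0}$. Write
$(\theta,t,u)=(\theta_0+\theta',t_0+t',u_0+u')$ and $w=\theta'\ell-t'L+u'$. The
equation $\phi(\theta,t)=e^{-u}$ becomes $\E_0\{e^w\}=1$.

Let $|\theta'|,|u'|<\delta$ and $|t'|\le r=4K\delta$. Then
$|\theta'\ell+u'|\le r/2$ and $|w|\le\frac32rL\le\frac1{10}$. Hence
$|e^w-1-w|\le|w|^2\le0.15\,rL$. On the circle $|t'|=r$,
\[
\bigl|\E_0\{e^w\}-1+t'\E_0\{L\}\bigr|\le\frac r2+0.15\,r\,\E_0\{L\}
<|t'\E_0\{L\}| .
\]
By Rouch\'e's theorem, there is exactly one root $t'$ in the disc. It is simple,
and so it is holomorphic in $(\theta',u')$. By uniqueness it is real for real
$(\theta',u')$, so it extends $\tau$ to the polydisc. Two such extensions agree
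on the intersection of their polydiscs, which, if nonempty, is convex and
contains an open subset of $\mathbb R^2$. This defines $\tau$ on the whole
region.

Implicit differentiation gives
\[
\tau_\theta=\frac{\E_0\{\ell e^w\}}{\E_0\{Le^w\}},\qquad
\tau_u=\frac{\E_0\{e^w\}}{\E_0\{Le^w\}} .
\]
Since $|e^w-1|<1/9$, each quotient is its value at $w=0$ times a complex number
within $1/4$ of $1$. The values at $w=0$ lie in $[1/K,K]$ and $[1/K,1]$,
respectively. This proves the bounds on $\tau_\theta$, and also $|\tau_u|\le2$.

Finally, $\zeta(u)$ is the function $\tau(0,u)$ of the interchanged pair. It is
therefore holomorphic with $|\zeta'|\le2$. It is real on the real axis and
$\zeta(0)=0$, so the two bounds on $\zeta$ follow.
\end{proof}

\section*{Appendix B: Proof of the Gaussian factor lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $\chi(v)=\E\{e^{\ii vW}\}$. Recall that $|e^a-e^b|\le|a-b|$ when
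$\re a,\re b\le0$. For $|v|\le\sqrt n/C_0$, $\chi(v)$ is therefore within
$C_0v^4/n$ of $\exp\{-\sigma^2v^2/2-\ii\gamma v^3/\sqrt n\}$. Taking real and
imaginary parts,
\[
|\re\chi(v)-e^{-\sigma^2v^2/2}|\le\frac{C(v^4+v^6)}n,\qquad
|\im\chi(v)|\le\frac{C|v|^3}{\sqrt n}.
\]
For larger $|v|$, the right-hand sides are bounded away from zero. After
increasing $C$, both inequalities hold for all real $v$.

Let $\xi$ be a standard normal variable independent of $W$. For real $a$,
$\E\{\cos a\xi\}=e^{-a^2/2}$ and $\E\{(3\xi-\xi^3)\sin a\xi\}=a^3e^{-a^2/2}$.
Taking $a=\sqrt\beta\,W$ gives
\begin{align*}
\E\{e^{-\beta W^2/2}\}&=\E\{\re\chi(\sqrt\beta\,\xi)\}
=(1+\beta\sigma^2)^{-1/2}+O\bigl((\beta^2+\beta^3)/n\bigr),\\
\E\{W^3e^{-\beta W^2/2}\}&=\beta^{-3/2}\,
\E\{(3\xi-\xi^3)\im\chi(\sqrt\beta\,\xi)\}=O(n^{-1/2}).
\end{align*}

For $1+x\in[1/K,K]$ we have $\eta(x)\le-x^2/(2K)$ and
$\eta(x)=-x^2/2+x^3/3+O(x^4)$. Apply the inequality
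$|e^a-e^b(1+a-b)|\le(a-b)^2e^{\max\{a,b\}}$ with $a=n\beta\eta(W/\sqrt n)$ and
$b=-\beta W^2/2$. This gives
\[
\Bigl|e^{n\beta\eta(W/\sqrt n)}
-e^{-\beta W^2/2}\Bigl(1+\frac{\beta W^3}{3\sqrt n}\Bigr)\Bigr|
\le\frac Cn(\beta W^4+\beta^2W^6)\,e^{-\beta W^2/(2K)}\le\frac{CW^2}n .
\]
Taking expectations,
\[
\E\{e^{n\beta\eta(W/\sqrt n)}\}=(1+\beta\sigma^2)^{-1/2}
+O\bigl((1+\beta)^3/n\bigr).
\]
Multiplication by $\sqrt{1+\beta\sigma^2}\le C(1+\beta)$ completes the proof.
\end{proof}

\section*{Appendix C: The expansion for finite-state sources}

We prove Theorem~\ref{thm:markov}(b). The main step is to show that near $u=0$,
up to an exponentially small error, the kernel is a holomorphic function of
$(u,1/n)$.

\paragraph{Approximation of the kernel.}
Near the origin, let $t=\hat\tau(\theta,u,\epsilon)$ be the holomorphic solution
of
\[
\ln\lambda(\theta,t)+\epsilon\ln A(\theta,t)+u=0 .
\]
It exists by the implicit function theorem, and $\hat\tau(0,0,\epsilon)=0$. In a
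small polydisc, the $t$-derivative of the left-hand side is within $\bar L/2$ of
$-\bar L$. The modulus of the left-hand side is then at least
$\bar L|t-\hat\tau|/2$.

By \eqref{eq:perron}, $n^{-1}\ln\Phi_n+u$ differs from this left-hand side, at
$\epsilon=1/n$, by $O(e^{-cn})$. By Rouch\'e's theorem, for $n\ge n_0$ it has
exactly one zero in a fixed disc around $t=0$. As in Appendix~A, this zero
continues $\tau_n$ holomorphically to a polydisc that does not depend on $n$,
and there
\[
\tau_n(\theta,u)=\hat\tau(\theta,u,1/n)+O(e^{-cn}).
\]
After shrinking the polydisc and increasing $n_0$, Cauchy's estimate shows that
$\partial\tau_n/\partial\theta$ stays within $\rho/2$ of $\rho$.

For small $u\ge0$, the real zero of $\tau_n(\cdot,u)$ lies in $[-u,0]$, because
$\Lambda_n\ge n$. The factorization \eqref{eq:factor} therefore extends to a fixed
disc, with $|q-\rho|\le\rho/2$. The contour may thus be moved to a small fixed
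circle $|\theta|=\varepsilon$, on which the power is the principal one. For some
$u_0>0$ we obtain, uniformly in $0\le u\le u_0$,
\[
B_{s,n}(u)=\widehat B(u,1/n)+O(e^{-cn}),\qquad
\widehat B(u,\epsilon)=\frac1{2\pi\ii}\oint_{|\theta|=\varepsilon}
\Bigl(\frac{\hat\tau}\theta\Bigr)^s\frac{\dif\theta}\theta
=\sum_{i,l\ge0}b_{il}u^i\epsilon^l .
\]
The function $\widehat B$ is holomorphic near the origin, so
$|b_{il}|\le C_1^{i+l+1}$ for some $C_1$. By increasing $C_1$ and $n_0$, we may
assume that $u_0=1/(4C_1)$ and $n_0\ge4C_1$. By \eqref{eq:boundn}, the range
$u>u_0$ contributes $O(e^{-cn})$ to the integral in part (a). Hence
\[
\E\{R_n^s\}=\int_0^{nu_0}e^{-w}\,\widehat B(w/n,1/n)\dif w+O(e^{-cn}).
\]

\paragraph{The remainder.}
Let $x=C_1(1+w)/n$. The terms of $\widehat B(w/n,1/n)$ with $i+l=j$ have total
modulus at most $C_1x^j$. For $w\le nu_0$ we have $x\le1/2$, so the terms with
$j\ge N$ sum to at most $2C_1x^N$. For $w>nu_0$ we have $x\ge1/4$, so the terms
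with $j<N$ sum to at most $2C_1(4x)^N$.

Now discard the terms with $j\ge N$ and extend the integral to $(0,\infty)$. Since
$\int_0^\infty e^{-w}(1+w)^N\dif w\le eN!$ and $e^{-cn}\le N!/(cn)^N$, the total
error is at most $C^{N+1}N!/n^N$. The resulting coefficient of $n^{-j}$ is
\[
\tilde a_j=\sum_{i+l=j}i!\,b_{il}.
\]
As $|\tilde a_j|\le C^{j+1}j!$, the bound extends to $n<n_0$ after increasing
$C$.

\paragraph{The coefficients.}
It remains to show that $\tilde a_j=a_j(s)$. Let
$H(\theta,x)=\theta^{-1}\ln A(\theta,x\theta)$. The function
$G=\hat\tau(\theta,\theta z,\epsilon)/\theta$ is holomorphic near the origin and
satisfies
\[
G=\rho+[z+F(\theta,G)+\epsilon H(\theta,G)]/\bar L .
\]
Thus \eqref{eq:diag} holds for $\widehat B$, and \eqref{eq:lagrange} holds with
$F+\epsilon H$ in place of $F$. This gives $b_{00}=\rho^s$. For $j=i+l\ge1$,
extracting the coefficient of $\theta^iz^i\epsilon^l$ gives
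\[
i!\,b_{il}=\sum_{m=0}^j\frac1{m!\,l!\,\bar L^{j+m}}\,
\frac{\partial^{j+m-1}}{\partial x^{j+m-1}}
\Bigl\{sx^{s-1}[\theta^i](H^lF^m)\Bigr\}_{x=\rho}.
\]
Finally, $[\theta^i](H^lF^m)=[\theta^j]((\theta H)^lF^m)$, and
$\sum_{l\le j}(\theta H)^l/l!=A(\theta,x\theta)+O(\theta^{j+1})$. Summing over $l$
yields \eqref{eq:ajm}. \qed

\end{document}
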